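\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ju}{\mathrm{j}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\gr}{\mathrm{g}}
\newcommand{\mm}{\mathrm{m}}
\newcommand{\so}{\mathrm{s}}
\newcommand{\nn}{\mathrm{n}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sh}{\mathsf{h}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Hybrid Angle Control under Load Mismatch: Size-Independent Conditions for Almost Global Stability of Hybrid AC/DC Grids}
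\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known almost global stability theorem for hybrid ac/dc grids under hybrid angle control needs set-points that match the load exactly. We remove this requirement. Our averaged model has an arbitrary dc graph and constant torque and current loads. Each ac area has one aggregated machine, a strictly dissipative linear network, and any number of converters. We assume that certain steady states lie in prescribed voltage and frequency bands, which a local test on the droop gains guarantees. Under a damping inequality for each area and an explicit gain bound for each converter, a grid with $n$ converters has exactly $2^n$ equilibria, every trajectory converges, and one equilibrium is almost globally asymptotically stable. These inequalities use only the data of one area, a common margin, and a common bound on the time constants. For matching set-points they are strictly weaker than the earlier conditions, once a misprint in the latter is corrected. We also show that no large angle gain can replace the damping requirement.
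\end{abstract}

\section{Introduction}
High-voltage dc networks let non-synchronous ac areas share their power imbalances. When a load changes, frequencies and dc voltages move away from their references, and these deviations tell the sources how much to contribute. A stability certificate for such a grid should therefore cover operating points that differ from the references.

Hybrid angle control (HAC) is a grid-forming law with almost global guarantees for a single converter \cite{TAD}. Tayyebi and D\"orfler \cite{TD} proved almost global asymptotic stability (AGAS) for hybrid ac/dc grids with one HAC converter per area, under decentralized conditions. They assume that all stationary frequencies and dc voltages equal their references. For given references this holds for exactly one load vector.

Later work on HAC keeps or enforces this restriction. In \cite{TVAD}, integral control restores the dc voltage of one converter on a stiff grid. The network-independent passivity result of \cite{Miller} takes set-points that solve the power flow equations. Droop operation of hybrid grids is treated in \cite{WL} for other controllers and lossless ac lines. General robustness theory \cite{AP} gives almost global input-to-state estimates for a fixed system, but no margin that is uniform over networks. To our knowledge, no decentralized AGAS certificate is available for HAC under load mismatch.

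This paper gives one (Theorem~\ref{th:main}). Suppose that each area satisfies a damping inequality on prescribed voltage and frequency bands, and that the time constants have a common bound. For a common dc voltage reference and band, each area can then choose its gains from its own data and this bound. The grid is AGAS for all loads in given intervals, all dc graphs, and any number of areas (Corollary~\ref{cor:design}). Areas may be meshed and may contain several converters. The theorem of \cite{TD}, with a misprint corrected, is recovered for bands of zero width (Corollary~\ref{cor:nominal}).

The difficulty is the following. With matching set-points, all $2^n$ equilibria have the same electrical state, so one shifted energy serves for all of them. With a mismatch their electrical states differ in general. We therefore measure energy from a moving steady state, which an auxiliary filter steers between the equilibria.

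We build on the shifted energy and the half-angle estimate of \cite{TAD,TD}. M\"obius coordinates are a known tool for phase oscillators \cite{MMS}. Moving steady states are standard in singular perturbation theory \cite{KKO}, and an auxiliary reference state is used for local orbital stability in \cite{Jiang}. Our damping inequality is of the type known for single machines \cite{CT,MMOS,KRP}. The new step is the construction in Theorem~\ref{th:conv}.

\section{Hybrid AC/DC Grid Model}
The converters $k=1,\dots,n$ are partitioned into areas. Area $A$ contains $n_A\ge1$ converters. Parameters may differ between areas, converters, and lines, and we omit indices that are clear from the context.

\subsection{Aggregated AC areas}
Each area has a frequency $\omega$ and a turbine torque $T_\mm$, with
\begin{equation}\label{eq:mech}
\begin{aligned}
J\dot\omega&=T_\mm-D\omega+D_{\mathrm d}\omega_\rr+\re(q^\top z),\\
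\tau_\gr\dot T_\mm&=T_\rr-\kappa_\gr(\omega-\omega_\rr)-T_\mm .
\end{aligned}
\end{equation}
Here $J,\tau_\gr,\kappa_\gr>0$, and $D=D_{\mathrm f}+D_{\mathrm d}>0$ is the sum of the friction and damper coefficients. The constant $T_\rr\in\mathbb R$ is the torque set-point minus the load torque.

\subsection{Dynamic AC networks}
We write dq-quantities in the machine's frame as complex numbers. The vector $z$ of inductor currents and capacitor voltages of area $A$ obeys
\begin{equation}\label{eq:ac}
\cL\dot z=-(\cZ+\ju\omega\cL)z+\sum_{k\in A}u_k\eu^{\ju\delta_k}p_k-\omega q .
\end{equation}
The dc voltage of converter $k$ is $u_k$, and its angle relative to the machine is $\delta_k$. The matrices $\cL,\cZ$ and the vectors $p_k\ne0$ and $q$ are real, with
\[
\cL=\cL^\top\succ0,\qquad \cR:=\tfrac12(\cZ+\cZ^\top)\succ0 .
\]
This covers meshed RLC networks with lossy inductors and a lossy shunt capacitor at each bus. The model of \cite{TD} is the case $n_A=1$, $z=(i,v,i_\gr)$, and\footnote{With the opposite orientation of the dq-frame, conjugating $z$ gives the same equations with $-\delta_k$ in the exponentials. No estimate below is affected.}
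\begin{equation}\label{eq:lcl}
\cL=\mathrm{diag}(L,C,L_\gr),\quad
\cZ=\begin{pmatrix}R&1&0\\-1&G&1\\0&-1&R_\gr\end{pmatrix},\quad
p=(\mu,0,0),\quad q=(0,0,b).
\end{equation}

\subsection{Interlinking converters and DC lines}
The source current $i_{\so,k}$, the voltage $u_k$, and the vector $i_\nn$ of dc line currents satisfy
\begin{equation}\label{eq:dc}
\begin{aligned}
\tau_\dc\dot i_{\so,k}&=i_{\rr,k}-\kappa_\dc(u_k-u_{\rr,k})-i_{\so,k},\\
C_\dc\dot u_k&=i_{\so,k}+(Bi_\nn)_k-G_\dc u_k-\re(\eu^{-\ju\delta_k}p_k^\top z),\\
L_\dc\dot i_\nn&=-B^\top u-R_\dc i_\nn .
\end{aligned}
\end{equation}
Here $\tau_\dc,\kappa_\dc,C_\dc,G_\dc,u_{\rr,k}>0$. The matrices $L_\dc,R_\dc$ are positive diagonal, and $B$ is the incidence matrix of an arbitrary graph, possibly without edges. The constant $i_{\rr,k}\in\mathbb R$ is the current set-point minus the dc load current.

\section{Control Law and Stability Analysis}
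\subsection{Hybrid angle control}
HAC sets the converter frequency to $\omega_\rr+\eta_k(u_k-u_{\rr,k})-\gamma_k\sin\sigma_k$, where $\eta_k\ge0$, $\gamma_k>0$, and $\sigma_k=(\delta_k-\delta_{\rr,k})/2$. As in \cite{TD}, $\delta_k$ is taken modulo $4\pi$, so $\sigma_k\in\mathbb R/2\pi\mathbb Z$. Let $y$ collect the states in \eqref{eq:mech}, \eqref{eq:ac}, and \eqref{eq:dc}. The closed loop has the state $x=(\sigma,y)$ and reads
\begin{equation}\label{eq:cl}
\dot y=F(y,\sigma),\qquad 2\dot\sigma_k=\xi_k(y)-\gamma_k\sin\sigma_k,\qquad
\xi_k(y):=\eta_k(u_k-u_{\rr,k})-(\omega-\omega_\rr).
\end{equation}
The map $F$ is smooth and $\pi$-periodic in each $\sigma_k$. An equilibrium is AGAS if it is asymptotically stable and attracts all initial states outside a Lebesgue null set.

We call the set-points \emph{consistent} if $F(\cdot,0)$ has a zero with $u=u_\rr$ and $\omega=\omega_\rr$. This is Assumption~1 of \cite{TD}. We do not impose it.

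\subsection{Operating envelope and local conditions}
Choose compact intervals $\mathcal U_k\ne\{0\}$ and $\mathcal W_A$, and numbers $\bar\beta_k\in[0,\pi/2)$. Intervals may be single points. The \emph{envelope} $\cE_A$ is the set of $(u,\omega,\beta)$ with $\omega\in\mathcal W_A$ and with $u_k\in\mathcal U_k$, $|\beta_k|\le\bar\beta_k$ for $k\in A$. Put $\cB=\prod_{k=1}^n[-\bar\beta_k,\bar\beta_k]$. In maxima over $\cE_A$, the symbol $z$ denotes the phasor solution
\[
z(u,\omega,\beta)=(\cZ+\ju\omega\cL)^{-1}\Big(\sum_{k\in A}u_k\eu^{\ju(\delta_{\rr,k}+2\beta_k)}p_k-\omega q\Big),
\]
which exists because $\cR\succ0$.

\begin{assumption}[Steady states within the bands]\label{as:env}
For every $\beta\in\cB$, the map $F(\cdot,\beta)$ has a zero $Y(\beta)$ whose dc voltages lie in the $\mathcal U_k$ and whose frequencies lie in the $\mathcal W_A$.
\end{assumption}

This can be checked area by area. Let $\mathsf L=BR_\dc^{-1}B^\top$, and define the current and torque imbalances
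\[
I_k=i_{\rr,k}-(\mathsf Lu_\rr)_k-G_\dc u_k-\re(\eu^{-\ju(\delta_{\rr,k}+2\beta_k)}p_k^\top z),\qquad
M_A=T_\rr-D\omega+D_{\mathrm d}\omega_\rr+\re(q^\top z).
\]
The term $(\mathsf Lu_\rr)_k$ is the scheduled dc export of converter $k$.

\begin{proposition}[Local test]\label{pr:test}
Let $\mathcal U_k=[u_{\rr,k}-\Delta,u_{\rr,k}+\Delta]$ with a common $\Delta\ge0$, and let $\mathcal W_A=[\omega_\rr-\Delta_A,\omega_\rr+\Delta_A]$. Assumption~\ref{as:env} holds if, for all $A$ and $k\in A$,
\begin{equation}\label{eq:test}
\kappa_{\dc,k}\,\Delta\ge\max_{\cE_A}|I_k|,\qquad \kappa_{\gr,A}\,\Delta_A\ge\max_{\cE_A}|M_A| .
\end{equation}
\end{proposition}
\begin{proof}
Fix $\beta\in\cB$. After eliminating $i_\nn,i_\so,z,T_\mm$, the equation $F=0$ becomes
\begin{equation}\label{eq:static}
I_k-\kappa_\dc(u_k-u_{\rr,k})-(\mathsf L(u-u_\rr))_k=0,\qquad M_A-\kappa_\gr(\omega-\omega_\rr)=0 .
\end{equation}
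Consider the box $\prod\mathcal U_k\times\prod\mathcal W_A$. On its face $u_k=u_{\rr,k}\pm\Delta$ we have $\pm(\mathsf L(u-u_\rr))_k\ge0$, since $\mathsf L$ is a Laplacian. By \eqref{eq:test}, each left-hand side in \eqref{eq:static} is therefore nonpositive on the upper face of its variable and nonnegative on the lower face. The Poincar\'e--Miranda theorem gives a zero in the box.
\end{proof}

We now state three conditions. Write $|v|_*^2=v^\HH\cR^{-1}v$ and $\phi(z)=q+\ju\cL z$. The \emph{damping condition} asks that each area admit $\rho>0$ and $\vartheta\in(0,1)$ with
\begin{equation}\label{C1}\tag{C1}
d:=\rho D-\frac1{4\vartheta}\max_{\cE_A}|\phi(z)-\rho q|_*^2>0 .
\end{equation}
Next, let $\tau$ be a common bound on the time constants of all lines, converters, and areas:
\begin{equation}\label{C2}\tag{C2}
L_\dc\preceq\tau R_\dc,\qquad \cL\preceq\tau(1-\vartheta)\cR,\qquad
\max\{\tau_\dc,\ C_\dc/G_\dc,\ \tau_\gr,\ \rho J/d\}\le\tau .
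\end{equation}
For a converter $k\in A$ define
\[
g_1=\frac{\max_{\cE_A}|p_k^\top z|}{\sqrt{G_\dc}},\quad
g_2=|p_k|_*\sqrt{\frac{n_A}{1-\vartheta}}\,\max_{\mathcal U_k}|u_k|,\quad
h_1=\frac{\eta_k}{\sqrt{G_\dc}},\quad h_2=\sqrt{\frac{n_A}d}.
\]
With $g=(g_1^2+g_2^2)^{1/2}>0$ and $h=(h_1^2+h_2^2)^{1/2}>0$, put
\[
\Gamma_k=gh+g_1h_1,\qquad \bar\xi_k=\max_{\cE_A}|\xi_k| .
\]
The \emph{gain condition} asks that, for a common $\varepsilon\in(0,1]$ and all $k$,
\begin{equation}\label{C3}\tag{C3}
\gamma_k\ge(1+\varepsilon)\Gamma_k,\qquad
\gamma_k\sin\bar\beta_k\ge\bar\xi_k,\qquad
\gamma_k\ge\frac{48}\varepsilon\max\Big\{\bar\xi_k,\ \frac1\tau,\ \big(\tau\Gamma_k^2\bar\xi_k^2\big)^{1/3}\Big\}.
\end{equation}
None of these conditions involves the dc graph, the number of areas, the loads, or the droop gains $\kappa_\dc,\kappa_\gr$.

\subsection{Closed-loop analysis}
We use the energy inner product defined by
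\[
\langle y,y\rangle=i_\nn^\top L_\dc i_\nn+\sum_k\Big(\frac{\tau_\dc}{\kappa_\dc}i_{\so,k}^2+C_\dc u_k^2\Big)
+\sum_A\Big(z^\HH\cL z+\rho J\omega^2+\frac{\rho\tau_\gr}{\kappa_\gr}T_\mm^2\Big).
\]
For an increment $\hat y$ and $k\in A$, set
\[
U_k=\sqrt{G_\dc}\,|\hat u_k|,\qquad Z_k=\sqrt{(1-\vartheta)\hat z^\HH\cR\hat z/n_A},\qquad W_k=\sqrt{d/n_A}\,|\hat\omega|,
\]
and define the seminorms
\[
\|\hat y\|_k=(U_k^2+Z_k^2+W_k^2)^{1/2},\qquad \sg_k(\hat y)=g_1U_k+g_2Z_k,\qquad \sh_k(\hat y)=h_1U_k+h_2W_k .
\]
The dissipation norm is given by
\[
\|\hat y\|^2=\sum_k\|\hat y\|_k^2+\hat i_\nn^\top R_\dc\hat i_\nn+\sum_k\hat i_{\so,k}^2/\kappa_\dc+\sum_A\rho\hat T_\mm^2/\kappa_\gr .
\]
These definitions and \eqref{C2} give
\begin{equation}\label{eq:basic}
|\xi_k(y+\hat y)-\xi_k(y)|\le\sh_k(\hat y),\qquad |\langle\hat y,\tilde y\rangle|\le\tau\|\hat y\|\,\|\tilde y\| .
\end{equation}
Let $\lambda_k=2g/h$. Then $(2g_1+\lambda_kh_1)^2+4g_2^2+\lambda_k^2h_2^2=4\lambda_k\Gamma_k$. The Cauchy--Schwarz inequality, followed by the arithmetic-geometric mean inequality, yields
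\begin{equation}\label{eq:key}
2\sg_k+\lambda_k\sh_k\le2\sqrt{\lambda_k\Gamma_k}\,\|\cdot\|_k,\qquad 2\,\sg_k\sh_k\le\Gamma_k\|\cdot\|_k^2 .
\end{equation}

\begin{lemma}[Shifted energy balance]\label{le:diss}
Let \eqref{C1} hold. Let $F(\bar y,\beta)=0$, where $\beta\in\cB$ and the voltages and frequencies of $\bar y$ lie in the bands. For all $(\sigma,y)$, with $\hat y=y-\bar y$,
\begin{equation}\label{eq:diss}
\langle\hat y,F(y,\sigma)\rangle\le-\|\hat y\|^2+\sum_k2|\sin(\sigma_k-\beta_k)|\,\sg_k(\hat y).
\end{equation}
\end{lemma}
\begin{proof}
Put $E_k=\eu^{\ju\delta_k}-\eu^{\ju(\delta_{\rr,k}+2\beta_k)}$, so that $|E_k|=2|\sin(\sigma_k-\beta_k)|$. Subtracting $F(\bar y,\beta)=0$, the two nonlinear equations become
\begin{align*}
\cL\dot z&=-(\cZ+\ju\omega\cL)\hat z-\hat\omega\,\phi(\bar z)+\sum_{k\in A}(\hat u_k\eu^{\ju\delta_k}+\bar u_kE_k)p_k,\\
C_\dc\dot u_k&=\hat i_{\so,k}+(B\hat i_\nn)_k-G_\dc\hat u_k-\re\big(\eu^{\ju\delta_k}\hat z^\HH p_k+E_k\bar z^\HH p_k\big).
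\end{align*}
In the inner product, the term $\ju\omega\cL\hat z$ contributes nothing. The exchange terms of the lines, sources, and turbines cancel in pairs, as do the terms in $\hat u_k\eu^{\ju\delta_k}$. Hence
\begin{align*}
\langle\hat y,F\rangle={}&-\hat i_\nn^\top R_\dc\hat i_\nn-\sum_k\big(\hat i_{\so,k}^2/\kappa_\dc+G_\dc\hat u_k^2\big)
-\sum_A\big(\hat z^\HH\cR\hat z+\rho D\hat\omega^2+\rho\hat T_\mm^2/\kappa_\gr\big)\\
&-\sum_A\hat\omega\re\big(\hat z^\HH(\phi(\bar z)-\rho q)\big)+\sum_k\re\big(E_k(\bar u_k\hat z-\hat u_k\bar z)^\HH p_k\big).
\end{align*}
By Young's inequality, each area term in the second line is at most $\vartheta\hat z^\HH\cR\hat z+(\rho D-d)\hat\omega^2$ in modulus. Each converter term is at most $|E_k|\sg_k(\hat y)$.
\end{proof}

From here through Corollary~\ref{cor:local}, Assumption~\ref{as:env} and \eqref{C1}--\eqref{C3} are in force. Taking $\sigma=\beta$ in \eqref{eq:diss} shows that $Y(\beta)$ is the only zero of $F(\cdot,\beta)$. Taking $(\sigma,y)=(\beta',Y(\beta'))$ gives
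\begin{equation}\label{eq:lip}
\|Y(\beta')-Y(\beta)\|^2\le\sum_k2|\beta_k'-\beta_k|\,\sg_k\big(Y(\beta')-Y(\beta)\big).
\end{equation}
In particular $Y$ is Lipschitz on $\cB$. We abbreviate
\[
\chi=\varepsilon/48,\qquad a_k(\beta)=\xi_k(Y(\beta))/\gamma_k .
\]
By \eqref{C3},
\begin{equation}\label{eq:small}
|a_k|\le\bar\xi_k/\gamma_k\le\min\{\chi,\sin\bar\beta_k\},\qquad (1-\chi)\gamma_k>\Gamma_k .
\end{equation}

\begin{theorem}[One equilibrium for each sign pattern]\label{th:eq}
Let Assumption~\ref{as:env} and \eqref{C1}--\eqref{C3} hold. For each $\varsigma\in\{\pm1\}^n$, the equations
\begin{equation}\label{eq:fix}
\sin\beta_k=\varsigma_ka_k(\beta),\qquad k=1,\dots,n,
\end{equation}
have exactly one solution $\beta^\varsigma\in\cB$. Put $\sigma_k^\varsigma=\beta_k^\varsigma$ if $\varsigma_k=1$, and $\sigma_k^\varsigma=\pi+\beta_k^\varsigma$ otherwise. The $2^n$ points $x^\varsigma=(\sigma^\varsigma,Y(\beta^\varsigma))$ are distinct equilibria of \eqref{eq:cl}.
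\end{theorem}
\begin{proof}
By \eqref{eq:small}, the continuous map $\beta\mapsto(\varsigma_k\arcsin a_k(\beta))_k$ sends $\cB$ into itself. It has a fixed point by Brouwer's theorem. If $\beta,\beta'$ are fixed points and $\hat y=Y(\beta')-Y(\beta)$, then $|\beta_k'-\beta_k|\le\sh_k(\hat y)/((1-\chi)\gamma_k)$. So \eqref{eq:lip} and \eqref{eq:key} give
\[
\|\hat y\|^2\le\sum_k\frac{\Gamma_k}{(1-\chi)\gamma_k}\|\hat y\|_k^2 .
\]
By \eqref{eq:small}, $\hat y=0$, and thus $\beta=\beta'$. Each $x^\varsigma$ is an equilibrium because $F$ is $\pi$-periodic and $\sin\sigma_k^\varsigma=a_k(\beta^\varsigma)$. The points are distinct because $\cos\sigma_k^\varsigma$ has the sign $\varsigma_k$.
\end{proof}

The next lemma moves both solutions of $\sin\sigma=a$ to the fixed positions $0$ and $\pi$.

\begin{lemma}[Angle coordinate]\label{le:angle}
For $|a|<1$ let $c=\sqrt{1-a^2}$ and $w=c/(1-a\sin\sigma)$. The formulas
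\[
\sin\psi=\frac{\sin\sigma-a}{1-a\sin\sigma},\qquad \cos\psi=\frac{c\cos\sigma}{1-a\sin\sigma}
\]
define a smooth angle $\psi(\sigma,a)$, and
\begin{gather}
\partial_\sigma\psi=w=\frac{1+a\sin\psi}c,\qquad \partial_a\psi=-\frac{\cos\psi}{c^2},\qquad w(\sin\sigma-a)=c\sin\psi,\label{eq:psi1}\\
\sin\sigma=\sin\psi+\frac ac\cos\psi\cos\sigma .\label{eq:psi2}
\end{gather}
\end{lemma}
\begin{proof}
Let $Q=1-a\sin\sigma$. The angle is well defined because $(\sin\sigma-a)^2+c^2\cos^2\sigma=Q^2$. Direct computation gives $1+a\sin\psi=c^2/Q$, $\partial_\sigma\sin\psi=c^2\cos\sigma/Q^2$, and $\partial_a\sin\psi=-\cos^2\sigma/Q^2$. This proves \eqref{eq:psi1} where $\cos\psi\ne0$, and hence everywhere by continuity. Finally, $Q\sin\sigma-a\cos^2\sigma=\sin\sigma-a$, which is \eqref{eq:psi2}.
\end{proof}

\begin{theorem}[Global convergence]\label{th:conv}
Let Assumption~\ref{as:env} and \eqref{C1}--\eqref{C3} hold. Every solution of \eqref{eq:cl} exists for all $t\ge0$ and converges to one of the points $x^\varsigma$. In particular, there are no other equilibria.
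\end{theorem}
\begin{proof}
For $\bar y=Y(0)$, the right-hand side of \eqref{eq:diss} is negative when $\|\hat y\|$ is large. So every solution is bounded and exists for all $t\ge0$. Fix one.

\emph{Step 1: A moving steady state.} Define $\beta(t)$ by $\beta(0)=0$ and
\begin{equation}\label{eq:filter}
\tau\frac{\mathrm d}{\mathrm dt}\tan\beta_k=r_k,\qquad r_k:=\frac{a_k}{c_k}\cos\psi_k-\tan\beta_k .
\end{equation}
Here $a_k=a_k(\beta)$, and $\psi_k,c_k,w_k$ are given by Lemma~\ref{le:angle} at $(\sigma_k(t),a_k)$. This filter is only a device of the proof.

Consider the box $\{|\sin\beta_k|\le\bar\xi_k/\gamma_k\text{ for all }k\}\subset\cB$. The right-hand side of \eqref{eq:filter} is Lipschitz on it. By \eqref{eq:small}, $r_k\le0$ on the upper $k$-th face and $r_k\ge0$ on the lower one. So $\beta(t)$ exists and stays in this box. In particular,
\begin{equation}\label{eq:rbound}
|a_k/c_k|\le\sqrt2\,\bar\xi_k/\gamma_k,\qquad |r_k|\le2\sqrt2\,\bar\xi_k/\gamma_k,\qquad \tau|\dot\beta_k|\le|r_k| .
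\end{equation}
The function $t\mapsto Y(\beta(t))$ is Lipschitz. Derivatives below are taken at its points of differentiability, that is, at almost every time. Put
\[
\hat y=y-Y(\beta),\qquad y'=\tau\frac{\mathrm d}{\mathrm dt}Y(\beta).
\]
Passing to difference quotients in \eqref{eq:lip} and \eqref{eq:basic} gives
\begin{equation}\label{eq:speed}
0\le-\|y'\|^2+\sum_k2|r_k|\,\sg_k(y'),\qquad |\dot a_k|\le\frac{\sh_k(y')}{\tau\gamma_k}.
\end{equation}
By \eqref{eq:psi2}, $\sin(\sigma_k-\beta_k)=\cos\beta_k\,(\sin\psi_k+r_k\cos\sigma_k)$. Lemma~\ref{le:diss} and \eqref{eq:basic} therefore imply
\begin{equation}\label{eq:Hdot}
\frac{\mathrm d}{\mathrm dt}\frac{\langle\hat y,\hat y\rangle}2\le-\|\hat y\|^2+\|\hat y\|\,\|y'\|+\sum_k2\big(|\sin\psi_k|+|r_k|\big)\sg_k(\hat y).
\end{equation}

\emph{Step 2: The angle and filter dynamics.} We drop the index $k$. Let $\hat\xi=\xi(y)-\gamma a$, so that $|\hat\xi|\le\sh(\hat y)$ and $2\dot\sigma=\hat\xi-\gamma(\sin\sigma-a)$. By \eqref{eq:psi1},
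\[
2\dot\psi=w\hat\xi-\gamma c\sin\psi-2\dot a\cos\psi/c^2 .
\]
Put $\Phi=\sin\psi\,(w\hat\xi-\gamma c\sin\psi)$. Using $\frac{\mathrm d}{\mathrm dt}(a/c)=\dot a/c^3$ and $1+a\sin\psi=cw$, we obtain
\begin{equation}\label{eq:two}
\frac{\mathrm d}{\mathrm dt}\,2(1-\cos\psi)=\Phi-\frac{2\sin\psi\cos\psi}{c^2}\dot a,\qquad
\dot r=-\frac r\tau-\frac a{2c}\Phi+\frac{w\cos\psi}{c^2}\dot a .
\end{equation}
The same quantity $\Phi$ appears in both equations. The fast motion of the angle will therefore affect the filter's storage only through a small change in the weight of $\Phi$.

\emph{Step 3: The storage function.} Let
\[
\nu=(1+\varepsilon)\lambda\Gamma,\qquad \alpha=\lambda\gamma/\nu\ge1,\qquad N=1/(24\chi^2),
\]
and define
\[
V=\tfrac12\langle\hat y,\hat y\rangle+\sum_k\Big(2\alpha\lambda(1-\cos\psi)+\tfrac12N\tau\nu r^2\Big)\ge0 .
\]
Write $s=\alpha\sqrt\nu\,|\sin\psi|$ and $f=\sqrt\nu\,|r|$. Note that $s^2=\alpha\lambda\gamma\sin^2\psi$. By \eqref{eq:two}, the coefficient of $\Phi$ in $\dot V$ is $\alpha\lambda(1-\zeta)$, where
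\[
\zeta=N\tau\,\frac{\nu}{\alpha\lambda}\,\frac{ra}{2c},\qquad \frac\nu{\alpha\lambda}=\frac{(1+\varepsilon)^2\Gamma^2}\gamma\le\frac{4\Gamma^2}\gamma .
\]
By \eqref{eq:rbound} and \eqref{C3},
\[
|\zeta|\le8N\tau\Gamma^2\bar\xi^2/\gamma^3\le8N\chi^3\le\chi .
\]
Combine \eqref{eq:Hdot} and \eqref{eq:two}, and add $N$ times the first inequality of \eqref{eq:speed}. The result is
\begin{equation}\label{eq:Vdot}
\dot V\le-\|\hat y\|^2-N\|y'\|^2+\|\hat y\|\,\|y'\|+\sum_k(S_1+S_2+NS_3+S_4),
\end{equation}
where
\begin{align*}
S_1&=2|\sin\psi|\,\sg(\hat y)+\alpha\lambda(1-\zeta)\Phi,&
S_2&=2\alpha\lambda|\sin\psi|\,|\dot a|/c^2,\\
S_3&=2|r|\,\sg(y')+\tau\nu|r|\,|\dot a|\,w/c^2-f^2,&
S_4&=2|r|\,\sg(\hat y).
\end{align*}

\emph{Step 4: Local estimates.} Since $(1+\varepsilon)^{-1/2}\le1-\varepsilon/4$ on $(0,1]$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:key2}
2\sg+\lambda\sh\le2(1-12\chi)\sqrt\nu\,\|\cdot\|_k .
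\end{equation}
From $|a|\le\chi\le1/48$ we get $c\ge c^2\ge1-\chi$ and $w\le1/(1-\chi)$. Hence
\[
0<(1-\zeta)w\le1+3\chi,\qquad w/c^2\le1+3\chi,\qquad (1-\zeta)c\ge1-2\chi .
\]
Also $(1+3\chi)(1-12\chi)\le1-9\chi$. Using $\alpha\ge1$ and \eqref{eq:key2},
\begin{align*}
S_1&\le(1+3\chi)\,\alpha|\sin\psi|\,\big(2\sg(\hat y)+\lambda\sh(\hat y)\big)-(1-2\chi)s^2\\
&\le2(1-9\chi)s\|\hat y\|_k-(1-2\chi)s^2\le(1-9\chi)\|\hat y\|_k^2-7\chi s^2 .
\end{align*}
By \eqref{eq:speed} and \eqref{C3}, $|\dot a|\le\chi\sh(y')$. By \eqref{eq:key2}, $\lambda\sh(y')\le2c^2\sqrt\nu\,\|y'\|_k$. Thus
\[
S_2\le4\chi s\|y'\|_k\le\chi s^2+4\chi\|y'\|_k^2 .
\]
Again by \eqref{eq:speed}, $\tau\nu|\dot a|\le\lambda\sh(y')/\alpha\le\lambda\sh(y')$. Thus
\[
S_3\le2(1-9\chi)f\|y'\|_k-f^2\le(1-9\chi)\|y'\|_k^2-9\chi f^2 .
\]
Finally,
\[
S_4\le2f\|\hat y\|_k\le3\chi\|\hat y\|_k^2+\frac{f^2}{3\chi},\qquad
\|\hat y\|\,\|y'\|\le3\chi\|\hat y\|^2+\frac{\|y'\|^2}{12\chi}.
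\]
Insert these bounds in \eqref{eq:Vdot}, and use $\sum_k\|\cdot\|_k^2\le\|\cdot\|^2$ and $9\chi N=3/(8\chi)$. The coefficient of $\|y'\|^2$ becomes $4\chi-7/(24\chi)<0$. We conclude that
\begin{equation}\label{eq:final}
\dot V\le-3\chi\|\hat y\|^2-6\chi\sum_ks_k^2-\frac1{24\chi}\sum_kf_k^2\qquad\text{for almost all }t .
\end{equation}

\emph{Step 5: Convergence.} The function $V$ is nonnegative and absolutely continuous. By \eqref{eq:final}, $\hat y$, $\sin\psi_k$, and $r_k$ are square integrable. They are also bounded and Lipschitz in $t$, so they tend to zero. By continuity, $\cos\psi_k\to\varsigma_k$ for some $\varsigma\in\{\pm1\}^n$. Since $r_k\to0$, every accumulation point of $\beta(t)$ solves \eqref{eq:fix}. Theorem~\ref{th:eq} gives $\beta(t)\to\beta^\varsigma$, and so $y(t)\to Y(\beta^\varsigma)$. Moreover $\sin\sigma_k-a_k\to0$, and $\cos\sigma_k$ has the sign of $\cos\psi_k$. Hence $\sigma(t)\to\sigma^\varsigma$.
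\end{proof}

\begin{corollary}[Local stability and instability]\label{cor:local}
Under the same hypotheses, each $x^\varsigma$ is hyperbolic. The number of eigenvalues of its Jacobian with positive real part equals the number of $k$ with $\varsigma_k=-1$.
\end{corollary}
\begin{proof}
Evaluate \eqref{eq:diss} with $\beta=\beta^\varsigma$ at $x^\varsigma+t(\tilde\sigma,\tilde y)$, divide by $t^2$, and let $t\to0$. Along the linearization of \eqref{eq:cl} we obtain
\[
\langle\tilde y,\dot{\tilde y}\rangle\le-\|\tilde y\|^2+\sum_k2|\tilde\sigma_k|\,\sg_k(\tilde y),\qquad
2\dot{\tilde\sigma}_k=\tilde\xi_k-\varsigma_k\gamma_kc_k\tilde\sigma_k,
\]
where $|\tilde\xi_k|\le\sh_k(\tilde y)$ and $c_k=|\cos\sigma_k^\varsigma|\ge1-\chi$. By \eqref{eq:key}, the quadratic form $\mathcal Q=\frac12\langle\tilde y,\tilde y\rangle+\sum_k\varsigma_k\lambda_k\tilde\sigma_k^2$ satisfies
\[
\dot{\mathcal Q}\le-\|\tilde y\|^2+\sum_k\Big(2\sqrt{\lambda_k\Gamma_k}\,|\tilde\sigma_k|\,\|\tilde y\|_k-\lambda_k\gamma_kc_k\tilde\sigma_k^2\Big).
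\]
This is negative definite because $\gamma_kc_k>\Gamma_k$. Now apply the inertia theorem \cite{OS}: if $P=P^\top$ and $K^\top P+PK\prec0$, then $K$ has no imaginary eigenvalue, and it has as many eigenvalues with positive real part as $P$ has negative eigenvalues.
\end{proof}

\begin{theorem}[Main result: AGAS under load mismatch]\label{th:main}
Let Assumption~\ref{as:env} hold, for instance through the local test \eqref{eq:test}, and let \eqref{C1}--\eqref{C3} hold. Then \eqref{eq:cl} has exactly $2^n$ equilibria. All are hyperbolic, their voltages and frequencies lie in the bands, and every solution converges to one of them. The equilibrium $x^\star=x^{(1,\dots,1)}$ is locally exponentially stable and almost globally asymptotically stable.
\end{theorem}
\begin{proof}
In view of Theorems~\ref{th:eq} and~\ref{th:conv} and Corollary~\ref{cor:local}, it remains to show that each $x^\varsigma\ne x^\star$ attracts a null set. Its local stable manifold has positive codimension. The set attracted to $x^\varsigma$ is the union of the preimages of this manifold under the time-$t$ maps, $t\in\mathbb N$. These maps are diffeomorphisms onto their images, so the union is a null set.
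\end{proof}

\subsection{Consequences and limits}
\begin{corollary}[Uncertain loads on arbitrary dc networks]\label{cor:design}
Let all converters have the same voltage reference. Take bands as in Proposition~\ref{pr:test} with $\Delta,\Delta_A,\bar\beta_k>0$, and let $i_{\rr,k}$ and $T_\rr$ range over compact intervals. Suppose that every area satisfies \eqref{C1} and its part of \eqref{C2}. Then each area can choose $\kappa_\dc,\kappa_\gr,\gamma_k$ from its own data and $(\Delta,\tau)$ so that the conclusions of Theorem~\ref{th:main} hold for all these loads, any number of areas, and every dc network with $L_\dc\preceq\tau R_\dc$.
\end{corollary}
\begin{proof}
Here $\mathsf Lu_\rr=0$, so $I_k$ and $M_A$ depend on local data only. Choose the droop gains to satisfy \eqref{eq:test} for all admissible loads. Choose $\gamma_k$ to satisfy \eqref{C3} with $\varepsilon=1$. Neither choice affects the other conditions.
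\end{proof}

For a fixed grid and large angle gains, no bands and no droop test are needed. Define
\begin{equation}\label{eq:Dsharp}
D^\sharp(z):=\inf_{\rho>0}\frac{|\phi(z)-\rho q|_*^2}{4\rho}
=\frac12\Big(|q|_*|\phi(z)|_*-\re\big(q^\top\cR^{-1}\phi(z)\big)\Big)\le\frac14|\cL z|_*^2 .
\end{equation}
The last inequality follows by taking $\rho=1$.

\begin{corollary}[Arbitrary set-points]\label{cor:any}
For any set-points and loads, $F(\cdot,0)$ has a zero $y^\circ$. If $D>D^\sharp(z^\circ)$ in every area, then for all sufficiently large $\min_k\gamma_k$ every solution of \eqref{eq:cl} converges and one equilibrium is AGAS.
\end{corollary}
\begin{proof}
For $\rho=1$, the function $\langle y,F(y,0)\rangle$ is a negative definite quadratic form plus a linear one. So $F(\cdot,0)$ points inward on a large ellipsoid, and it has a zero by Brouwer's theorem.

If $D>D^\sharp(z^\circ)$, choose $\rho$ and $\vartheta$ so that \eqref{C1} holds on a small envelope with $(u^\circ,\omega^\circ,0)$ in its interior. Linearizing \eqref{eq:diss} at $\sigma=\beta=0$ shows that $\partial_yF(y^\circ,0)$ is Hurwitz. The implicit function theorem then gives Assumption~\ref{as:env} after reducing the $\bar\beta_k>0$, which preserves \eqref{C1}. Choose $\tau$ by \eqref{C2}. Condition \eqref{C3} holds for large gains.
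\end{proof}

We now compare with \cite{TD}. For the network \eqref{eq:lcl}, consistent set-points, and $\eta>0$, the proof there requires $D>D_{\min}$ and $\gamma>\gamma_{\min}$, where
\begin{equation}\label{eq:old}
D_{\min}=|\cL z^\circ|_*^2,\qquad
\gamma_{\min}=\frac{\eta(1+\mu^2|i^\circ|^2)}{G_\dc}+\frac{\eta\mu^2u_\rr^2}R+\frac1{2\eta(D-D_{\min})}.
\end{equation}
Remark~\ref{rem:misprint} explains the last term.

\begin{corollary}[Consistent set-points]\label{cor:nominal}
Let the set-points be consistent, and take the one-point envelopes $(u_\rr,\omega_\rr,0)$. Then \eqref{C1} can be met if and only if $D>D^\sharp(z^\circ)$, and in that case $\gamma_k>\Gamma_k$ for all $k$ implies the conclusions of Theorem~\ref{th:main}. For the network \eqref{eq:lcl} we have $D^\sharp\le D_{\min}/4$. If $D>D_{\min}$ and $\eta>0$, one can choose $\rho,\vartheta$ so that $\Gamma_k<\gamma_{\min}$.
\end{corollary}
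\begin{proof}
Assumption~\ref{as:env} holds and $\bar\xi_k=0$. If $\gamma_k>\Gamma_k$, then \eqref{C2} and \eqref{C3} hold for small $\varepsilon$ and large $\tau$. The claims on $D^\sharp$ follow from \eqref{eq:Dsharp}. For the last claim take $\rho=1$ and $\vartheta=1/4$, so that $d=D-D_{\min}$. Then
\[
\Gamma_k\le\frac\eta2(g^2+g_1^2)+\frac{h^2+h_1^2}{2\eta}
=\frac{\eta(1+\mu^2|i^\circ|^2)}{G_\dc}+\frac{2\eta\mu^2u_\rr^2}{3R}+\frac1{2\eta(D-D_{\min})}<\gamma_{\min}.\qedhere
\]
\end{proof}

That better multipliers would relax \eqref{eq:old} was anticipated in \cite[Remark~1]{TD}. The next result limits how far any such relaxation can go.

\begin{proposition}[Damping is necessary]\label{pr:nec}
Consider identical areas with one converter each, on any dc graph, with consistent set-points. Let
\[
\Theta(\omega)=-\re\big(q^\top(\cZ+\ju\omega\cL)^{-1}\phi(z^\circ)\big).
\]
If $D<\sup_{\omega\in\mathbb R}\Theta(\omega)$, there are $J,\kappa_\gr,\kappa_\dc>0$ such that \eqref{eq:cl} has at least two asymptotically stable equilibria for all large common gains $\gamma$.

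For scalar $z$, that is, for a series RL link, $\sup\Theta=D^\sharp(z^\circ)$. For networks \eqref{eq:lcl}, the ratio $\sup\Theta/D_{\min}$ comes arbitrarily close to $1/4$ or exceeds it.
\end{proposition}
\begin{proof}
We use the following two-time-scale fact \cite[Ch.~2]{KKO}. Let the blocks of $\big(\begin{smallmatrix}tK_{11}&tK_{12}\\K_{21}&K_{22}\end{smallmatrix}\big)$ depend smoothly on $t$. If $K_{22}$ and $K_{11}-K_{12}K_{22}^{-1}K_{21}$ are Hurwitz at $t=0$, then the matrix is Hurwitz for small $t>0$.

We have $z(u_\rr,\omega,0)-z^\circ=-(\omega-\omega_\rr)(\cZ+\ju\omega\cL)^{-1}\phi(z^\circ)$. So at $u=u_\rr$ and $\beta=0$, the net torque in \eqref{eq:static} is
\[
M(\omega)=(\omega-\omega_\rr)\big(\Theta(\omega)-D-\kappa_\gr\big).
\]
The function $\Theta$ is rational and vanishes at infinity. Choose $\kappa_\gr>0$ so that $D+\kappa_\gr$ is a regular value of $\Theta$, below $\sup\Theta$ and different from $\Theta(\omega_\rr)$. Then $M$ has finitely many zeros, at least three, and all are simple. At the smallest and the largest one, $M'<0$.

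For given frequencies, the voltage equations in \eqref{eq:static} are linear. Their solution $u-u_\rr$ and its derivative with respect to the frequencies are $O(1/\kappa_\dc)$, locally uniformly. Hence, for large $\kappa_\dc$, the torque equations with $u$ eliminated have two solutions with Hurwitz Jacobians. These Jacobians are the Schur complements in the fact above for $\partial_yF$, with $t=1/J$ and the frequencies as slow states. The block $K_{22}$ is Hurwitz by the energy identity in the proof of Lemma~\ref{le:diss}, taken with $\hat\omega=0$ and $E_k=0$. Thus $\partial_yF$ is Hurwitz at two zeros of $F(\cdot,0)$ when $J$ is large.

By the implicit function theorem in $t=1/\gamma$, both zeros continue to solutions of $F=0$, $\sin\sigma_k=t\xi_k$. Divide the closed-loop Jacobian by $\gamma$. At $t=0$ it has $K_{21}=0$ and $K_{22}=-I/2$. So both equilibria are asymptotically stable for large $\gamma$.

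For scalar $z$, the number $(\cZ+\ju\omega\cL)^{-1}$ traces the circle with center and radius $1/(2\cR)$, except for the origin. Hence $\sup\Theta=(|q||\phi|-q\re\phi)/(2\cR)=D^\sharp$.

For \eqref{eq:lcl}, take $R=R_\gr=L=L_\gr=1/2$, $b=1$, $\omega_\rr=2$, and $C=G\to0$. Let $\phi_0=\eu^{-\ju\pi/3}$, $i_0=(\phi_0-1)/\ju$, and $\mu u_\rr\eu^{\ju\delta_\rr}=2\phi_0+i_0$. The matrix $\cZ+\ju\omega\cL$ stays invertible in the limit, and $i^\circ,i_\gr^\circ\to i_0$. Therefore $D_{\min}\to|i_0|^2=1$ and $\Theta(\sqrt3)\to-\re\big(\phi_0/(1+\ju\sqrt3)\big)=1/4$.
\end{proof}

Thus, among high-gain conditions valid for all inertias and droop gains, $D^\sharp$ cannot be lowered for RL links, and the factor $1/4$ in Corollary~\ref{cor:nominal} is the best possible.

\begin{remark}[A misprint in the earlier gain bound]\label{rem:misprint}
The arXiv text of \cite{TD} prints the last term of $\gamma_{\min}$ as $1/(2(D-D_{\min}))$. Its Schur complement, with the multiplier $2/\eta$ chosen there, gives \eqref{eq:old}. For $\eta\ge1$ the printed condition implies $\gamma>\gamma_{\min}$, so Corollary~\ref{cor:nominal} covers it. For small $\eta$ it is not sufficient, as follows.

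Take one area \eqref{eq:lcl} with consistent set-points. Let $T(\omega,\beta)$ be the stationary value of $\re(q^\top z)$ after eliminating $u$. As $\kappa_\dc\to\infty$,
\[
\partial_\beta T(\omega_\rr,0)\to-2u_\rr\im\big(\eu^{\ju\delta_\rr}q^\top(\cZ+\ju\omega_\rr\cL)^{-1}p\big).
\]
The transfer admittance in this formula is nonzero, so we can fix $u_\rr,\delta_\rr,\kappa_\dc$ with $\partial_\beta T<-1$. Put $\eta=D^{-2}$ and $\gamma=1/D$, and let $D_{\mathrm d}\to\infty$. The printed conditions eventually hold, while $a'(0)\to-\partial_\beta T>1$. The closed-loop Jacobian $K$ at $(0,y^\circ)$ satisfies
\[
\det(-K)=\tfrac\gamma2\big(1-a'(0)\big)\det(-\partial_yF)<0,
\]
because $\partial_yF$ is Hurwitz. So $K$ has a positive eigenvalue. The instability persists in any dc network of identical copies of this area, since the symmetric subspace is invariant.
\end{remark}

\begin{remark}[The cost of load mismatch]
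The gain condition is only sufficient, and the constant $48$ has not been optimized. When $\bar\xi_k>0$ it depends on the time constants through a cube root. This dependence is absent for consistent set-points. We do not know whether it is necessary.
\end{remark}

\section{Conclusions and Outlook}
Under local damping and gain conditions and a common bound on the time constants, hybrid angle control keeps its almost global stability when the loads do not match the set-points. The gains can be fixed without knowing the dc topology, the number of areas, or the exact load. Three questions remain open: whether the time-constant bound can be removed, what the exact damping threshold is for a general ac network, and how to include current limits and several machines per area.

\end{document}
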